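# Global well-posedness without strict efficiency in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much strict efficiency follows from global well-posedness in the sense of Bednarczuk, for finite dimensional problems with closed feasible set and continuous objective. Miglierina, Molho and Rocca stated that every minimal point of such a well-posed problem is strictly minimal. We show that there may be no strictly minimal point at all. For the Pareto order, the least number of objectives for which this happens is two in general, three on arcwise connected feasible sets, and four for quasiconnected objectives. It never happens for quasiconvex problems, whatever the ordering cone: the minimal points that are not strictly minimal, if any, have topological codimension at least two in the efficient frontier. Convex examples attain this bound.

**Keywords:** well-posedness, strict efficiency, generalized convexity, topological dimension.

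## 1 Introduction

Well-posedness of a vector optimization problem can be required at a single minimal point or for the efficient frontier as a whole [1]. Miglierina, Molho and Rocca [10] compared the two approaches and linked both to strict minimality, a property used in stability theory [2] and in scalarization [11]. Theorem 4.1 of [10] states that every minimal point of a globally B-well-posed problem is strictly minimal. Example 3.17 of the same paper shows that such a problem can fail to be pointwise well-posed at one point. The paper ends by extending its results on quasiconvex functions to quasiconnected ones.

Other works study global well-posedness under coercivity [5] and pointwise well-posedness through scalarization [6]. Minimal and strictly minimal points are also known to coincide for weakly compact convex sets when the cone has a bounded base [4]. These results do not say what global well-posedness alone implies. We know of no earlier counterexample to Theorem 4.1 of [10], nor of a valid substitute without compactness.

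We first show that this theorem is false, and that its conclusion can fail at every point. There are B-well-posed problems without strictly minimal points. They are not B-well-posed at any point, and none of their oriented distance scalarizations at minimal points is well-set. For the Pareto order we find the least number of objectives of such a problem in three classes. The main example is quasiconnected and has four objectives.

We then determine what remains true for B-well-posed quasiconvex problems in finite dimension. If the set of minimal points that are not strictly minimal is nonempty, its dimension is at most that of the frontier minus two. The estimate is local and cannot be improved, even for convex problems. In particular, strictly minimal points are dense in the frontier. By our main example, this does not extend to quasiconnected functions.

Section 2 fixes the notation and Section 3 contains the common tools. The examples are in Section 4, and Section 5 shows that they use as few objectives as possible. Section 6 treats quasiconvex problems.

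## 2 Problem setting and notation

Throughout, $S\subseteq\mathbb R^n$ is nonempty and closed, and $f:S\to\mathbb R^m$ is continuous. The cone $K\subseteq\mathbb R^m$ is closed, convex and pointed, and $e\in\operatorname{int}K$ is fixed. We write $z\le y$ when $y-z\in K$, and $B$ denotes the closed euclidean unit ball. An *antichain* is a set in which no two distinct points are comparable.

For the problem $(S,f)$ of minimizing $f$ on $S$, let $\operatorname{Min}=\operatorname{Min}(S,f)$ be the set of minimal points of $f(S)$, and let $\operatorname{Eff}=f^{-1}(\operatorname{Min})$. A point $y\in f(S)$ is *strictly minimal* [2] when for every $\delta>0$ there is $\varepsilon>0$ such that
$$(f(S)-y)\cap(\varepsilon B-K)\subseteq\delta B .$$
These points form the set $\operatorname{StMin}=\operatorname{StMin}(S,f)$. We put
$$N=\operatorname{Min}\setminus\operatorname{StMin}.$$
Thus a minimal point $y$ lies in $N$ if and only if there are $\delta>0$ and points $z_\nu\in f(S)$ with
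$$z_\nu\le y+e/\nu,\qquad \|z_\nu-y\|\ge\delta\qquad(\nu=1,2,\dots).\tag{2.1}$$

We shall use two elementary facts. Let $\pi$ be the orthogonal projection onto $e^\perp$. If $e+\rho B\subseteq K$ and $v=\pi v+\lambda e$ is not in $K\cup(-K)$, then $\|\pi v\|>\rho|\lambda|$. Hence there is a constant $L$ such that
$$\|y-y'\|\le L\|\pi y-\pi y'\|\qquad(y,y'\in\operatorname{Min}).\tag{2.2}$$
Next, if $\Gamma\subseteq\operatorname{Min}$ is compact, then $\Gamma-K$ is closed and meets $f(S)$ only in $\Gamma$. So every compact set $C\subseteq f(S)\setminus\Gamma$ satisfies
$$C\cap(\Gamma+\varepsilon e-K)=\emptyset\quad\text{for all small }\varepsilon>0.\tag{2.3}$$

**Definition 2.1** [1] *Problem $(S,f)$ is* B-well-posed *when $\operatorname{Min}\ne\emptyset$ and the map*
$$Q(k)=\bigcup_{y\in\operatorname{Min}}\{x\in S:f(x)\le y+k\},\qquad k\in K,$$
*is upper semicontinuous at $0$.*

A sequence $\{x_\nu\}\subseteq S$ is *B-minimizing* when $x_\nu\in Q(k_\nu)$ for some $k_\nu\to0$. If $\operatorname{Min}\neq\emptyset$, B-well-posedness means that every B-minimizing sequence **in $S\setminus\operatorname{Eff}$** has a subsequence converging to a point of $\operatorname{Eff}$ (see [1], [10]). In particular, the problem is B-well-posed whenever $f(S)$ is an antichain, as in Example 3.17 of [10].

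**Definition 2.2** [10] *The function $f$ is* $K$-quasiconvex *when $S$ and all the sets $\{x\in S:f(x)\le y\}$ are convex. It is* $K$-quasiconnected *when any $x_1,x_2\in S$ are joined by a path $\gamma$ in $S$ such that $f(\gamma(t))\le y$ for all $t$ and all $y\ge f(x_1),f(x_2)$.*

Let $K^+$ be the positive polar cone of $K$. The quasiconvex case of the next lemma is known [3].

**Lemma 2.3** *Let $\xi$ be an extreme direction of $K^+$. Along the path of Definition 2.2,*
$$\langle\xi,f(\gamma(t))\rangle\le\max\{\langle\xi,f(x_1)\rangle,\langle\xi,f(x_2)\rangle\}.$$
*In particular, $\langle\xi,f\rangle$ is quasiconvex if $f$ is $K$-quasiconvex.*

**Proof.** Since $\operatorname{int}K\ne\emptyset$, Lagrange duality gives
$$\inf\{\langle\xi,y\rangle:y\ge a,\ y\ge b\}=\max\{\langle\zeta,a\rangle+\langle\xi-\zeta,b\rangle:\zeta,\ \xi-\zeta\in K^+\}.$$
As $\xi$ is extreme, $\zeta$ ranges over the segment $[0,\xi]$. The right side is therefore $\max\{\langle\xi,a\rangle,\langle\xi,b\rangle\}$. ■

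## 3 Minimal points that are not strictly minimal

The proof of Theorem 4.1 in [10] extracts a limit from a minimizing sequence that may lie inside $\operatorname{Eff}$, where Definition 2.1 gives no information. Part ii) below is what that argument does establish.

**Lemma 3.1** *Let $(S,f)$ be B-well-posed.*

*i) The set $\operatorname{Eff}$ is closed.*

*ii) For every compact $\Gamma\subseteq\operatorname{Min}$ and every $\delta>0$ there is $\varepsilon>0$ such that*
$$\{z\in f(S)\cap(\Gamma+\varepsilon e-K):\operatorname{dist}(z,\Gamma)\ge\delta\}\subseteq\operatorname{Min}.$$

**Proof.** i) If $x\in\operatorname{cl}\operatorname{Eff}\setminus\operatorname{Eff}$, the constant sequence $x$ is B-minimizing and contradicts well-posedness.

ii) Otherwise there are $x_\nu\in S\setminus\operatorname{Eff}$ and $y_\nu\in\Gamma$ with $f(x_\nu)\le y_\nu+e/\nu$ and $\operatorname{dist}(f(x_\nu),\Gamma)\ge\delta$. Along a subsequence, $x_\nu\to x\in S$ and $y_\nu\to y\in\Gamma$. Then $f(x)\le y$ and $f(x)\ne y$, a contradiction. ■

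**Corollary 3.2** *If $(S,f)$ is B-well-posed, then $\operatorname{StMin}(S,f)=\operatorname{StMin}(\operatorname{Eff},f)$. If moreover $\operatorname{Min}$ is compact, then $N=\emptyset$.*

**Proof.** By Lemma 3.1 with $\Gamma=\{y\}$, the points $z_\nu$ in (2.1) are eventually minimal. This gives the first claim. A cluster point of $\{z_\nu\}$ in $\operatorname{Min}$ would contradict the minimality of $y$, which gives the second. ■

So any failure of strict minimality in a B-well-posed problem is already present in its restriction to $\operatorname{Eff}$. In all our examples every feasible point is efficient.

Let $\xi$ be an extreme direction of $K^+$ and let $c\in\mathbb R$. We denote by $N(\xi,c)$ the set of points $y\in\operatorname{Min}$ such that $\langle\xi,y\rangle>c$ and
$$\text{for every }\varepsilon>0\text{ there is }z\in f(S)\text{ with }z\le y+\varepsilon e\text{ and }\langle\xi,z\rangle<c.\tag{3.1}$$
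Clearly $N(\xi,c)\subseteq N$.

**Lemma 3.3** *If $(S,f)$ is B-well-posed, then $N$ is a countable union of compact sets, each contained in some set $N(\xi,c)\cap f(S\cap RB)$ with $R>0$.*

**Proof.** The cone $K^+$ is pointed and has interior points, so $\mathbb R^m$ has a basis $\xi_1,\dots,\xi_m$ of extreme directions of $K^+$. Let $y\in N$ and take $z_\nu$ as in (2.1). Each sequence $\langle\xi_i,z_\nu-y\rangle$ has nonpositive upper limit, and they do not all tend to zero. Hence $y\in N(\xi_i,c)$ for some $i$ and some rational $c$.

Condition (3.1) defines a closed subset of $\mathbb R^m$, and the half-space $\{\langle\xi_i,\cdot\rangle>c\}$ is $\sigma$-compact. Finally, $\operatorname{Min}$ is the union of the compact sets $f(\operatorname{Eff}\cap RB)$, $R\in\mathbb N$. ■

**Remark 3.4** Let $y\in N$ and write $z_\nu=f(x_\nu)$ in (2.1). The sequence $\{x_\nu\}$ is $y$-minimizing and avoids $f^{-1}(y)$. It has no cluster point, because $y$ is minimal. Hence the problem is not B-well-posed at $y$ in the pointwise sense of [10], and so it is not L- or DH-well-posed there.

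For the oriented distance $\Delta_{-K}(v)=\operatorname{dist}(v,-K)-\operatorname{dist}(v,\mathbb R^m\setminus(-K))$ we have
$$0<\Delta_{-K}(f(x_\nu)-y)\le\|e\|/\nu .$$
Since $\Delta_{-K}(f(\cdot)-y)$ has minimum $0$ on $S$, the scalarized problem is not well-set. This argument also confirms the pointwise version of Theorem 4.1 (Remark 4.2 in [10]), which is the only version needed for the scalarization results of that paper.

## 4 Well-posed problems without strictly minimal points

In this section all spaces carry the componentwise order, and $a\vee b$ is the componentwise maximum.

### 4.1 Two and three objectives

Let $q_1,q_2,\dots$ enumerate the positive rationals, and put $\varphi(q)=\sum_{q_j>q}2^{-j}$ for $q>0$. This function is positive and strictly decreasing, and its left limit at $q_j$ is $\varphi(q_j)+2^{-j}$.

**Example 4.1** Let $S=\{1,2,\dots\}$ and $f(j)=(-q_j,-\varphi(q_j))$. The image is an antichain, so the problem is B-well-posed. Each point $f(j)-(0,2^{-j})$ lies in $\operatorname{cl}f(S)$. Hence $\operatorname{StMin}=\emptyset$.

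**Example 4.2** Put $v_j=(-q_j,-\varphi(q_j),1)$ and $A=\{tv_j:t\ge0,\ j\ge1\}$. Suppose $tv_i\le t'v_j$. Then
$$t\le t',\qquad tq_i\ge t'q_j,\qquad t\varphi(q_i)\ge t'\varphi(q_j).$$
If $t'=0$, both points are $0$. Otherwise $q_i\ge q_j$ and $\varphi(q_i)\ge\varphi(q_j)$, so $i=j$ and $t=t'$. Thus $A$ is an antichain.

The closure of $A$ contains the points $tv_j-(0,t2^{-j},0)$. It also contains $(-1,0,0)$, the limit of $v_j/q_j$ as $q_j\to\infty$. Hence no point of $A$, including $0$, is strictly minimal.

Let $\beta$ be a $C^\infty$ function with support in $[0,1]$ and range $[0,1]$. Let the sequence $j(k)$ take every positive integer value infinitely often. Then
$$f(x)=\sum_{k\ge1}k\,\beta(x-k)\,v_{j(k)}$$
is a $C^\infty$ map of $S=\mathbb R$ onto $A$. The problem is B-well-posed and $\operatorname{StMin}=\emptyset$.

### 4.2 A quasiconnected problem with four objectives

**Theorem 4.3** *There is a closed set $S\subseteq\mathbb R^5$ such that the projection $f:S\to\mathbb R^4$ is $\mathbb R^4_+$-quasiconnected, $(S,f)$ is B-well-posed and $\operatorname{StMin}(S,f)=\emptyset$.*

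The frontier will be the graph of $-g$ over a dense union of lines $\Omega\subseteq\mathbb R^3$, where $g$ is increasing and jumps at every point of $\Omega$. The difficulty is to keep enough paths along which $g$ is continuous.

On $\mathbb R^3$ consider the linear coordinates $u_i(x)=x_i+x_1+x_2+x_3$. A *$k$-cell* is a set which, in these coordinates, is a closed cube of side $2^{-k}$ of the lattice $2^{-k}\mathbb Z^3$. Let $G_k$ be the union of the edges of all $k$-cells. Thus $x\in G_k$ when at least two of the numbers $2^ku_i(x)$ are integers. We have $G_0\subseteq G_1\subseteq\cdots$, and we put $\Omega=\bigcup_kG_k$. Two $k$-cells that meet share a vertex, which gives the following fact.

(G) *If $E\subseteq\mathbb R^3$ is compact and connected, the edges of the $k$-cells meeting $E$ form a finite connected graph containing $E\cap G_k$.*

Let $\operatorname{dist}_1$ denote the distance for the norm $\|\cdot\|_1$, and let $\mathbf 1=(1,1,1)$.

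**Lemma 4.4** *There are lower semicontinuous functions $g,g_0,g_1,\dots:\mathbb R^3\to\mathbb R$ such that:*

*i) if $x\le x'$, then $g(x')\ge g(x)+\|x'-x\|_1$, and the same holds for each $g_j$;*

*ii) $g_j$ is continuous outside $G_j$, and $0\le g-g_j\le\operatorname{dist}_1(\cdot,G_j)$;*

*iii) the restriction of $g$ to each $G_j$ is continuous;*

*iv) $\liminf_{t\downarrow0}g(a+t\mathbf 1)>g(a)$ for every $a\in\Omega$.*

**Proof.** Let $r_1\le r_2\le r_3$ be the fractional parts of the numbers $u_i(x)$, in increasing order. Put $h(x)=0$ if $r_1=0$, and otherwise
$$h(x)=\min\Big\{\frac{r_1}{r_2},\ \frac{1-r_3}{2}\Big\}.$$
Then $0\le h\le1/2$. At a point where exactly one $u_i$ is an integer, $h$ tends to $0$ from both sides. So $h$ is continuous outside $G_0$. It vanishes on $G_0$, hence it is lower semicontinuous.

We claim that
$$h(x')\ge h(x)-\|x'-x\|_1\qquad(x\le x').\tag{4.1}$$
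Move along $x+tv$, with $v\ge0$ and $\|v\|_1=1$. Each $u_i$ increases with speed in $[1,2]$. So does each $r_i$, between the times when some $u_i$ is an integer. On these intervals $(1-r_3)/2$ has derivative at least $-1$. The term $r_1/r_2$ is active only when it is at most $1/2$, and then its derivative is at least $(r_2-2r_1)/r_2^2\ge0$. At the remaining times, $h$ and its left limit are both $0$. This proves (4.1).

Now put
$$\theta_0=h,\qquad\theta_k(x)=4^{-k}\min\{h(2^kx),\operatorname{dist}_1(x,G_{k-1})\}\quad(k\ge1),$$
$$g_j(x)=3(x_1+x_2+x_3)+\sum_{k=0}^j\theta_k(x),\qquad g=\lim_jg_j.$$
The convergence is uniform, and all these functions are lower semicontinuous. By (4.1), $\theta_k(x')\ge\theta_k(x)-2^{-k}\|x'-x\|_1$ for $x\le x'$, which gives i). Statement ii) follows from the continuity of $\theta_k$ outside $G_k$ and from $G_j\subseteq G_{k-1}$ for $k>j$.

For iii), note that $g=g_j$ on $G_j$. Let $k\le j$ and $a\in G_k$. A point $x\in G_j$ close to $a$ differs from $a$ in at most one $u$-coordinate. So some $2^ku_i(x)$ is an integer, and $\theta_k(x)=0$. Thus each $\theta_k$ with $k\le j$ has a continuous restriction to $G_j$.

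For iv), take the least $j$ with $a\in G_j$. Then $\theta_j(a)=0$. At the point $2^j(a+t\mathbf 1)$ we have $r_1=r_2>0$ for small $t>0$, and $r_3$ has a limit less than $1$. Hence $\theta_j(a+t\mathbf 1)$ has a positive limit. Since $g-\theta_j$ is increasing, iv) follows. ■

We call a compact set $W\subseteq\Omega$ *admissible* when $g|_W$ is continuous. Finite unions of admissible sets are admissible. A *piece* is a set $J\subseteq G_j$, for some $j$, which is either a vertex of a $j$-cell or a compact segment containing no such vertex. Countably many pieces cover $\Omega$.

**Lemma 4.5** *For every piece $J$ and every $i\in\{0,1,2,3\}$ there is an admissible set $W(J,i)$ with the following property. From each $a\in J$ starts a path in $W(J,i)$ whose later points $x$ all satisfy*
$$x_l<a_l\ \text{ for }l\ne i,\qquad\text{and, if }i\ne0,\quad g(x)>g(a).\tag{4.2}$$

**Proof.** Let $J\subseteq G_j$ be as in the definition. We first build paths in $\mathbb R^3$ and then move them into $\Omega$.

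Let $w=(1,2,3)$ and let $e^1,e^2,e^3$ be the unit vectors. The $u$-coordinates of $w$ are $(7,8,9)$, and those of $e^l$ are a permutation of $(2,1,1)$. So no nontrivial combination of $e^l$ and $w$ has two vanishing $u$-coordinates. Hence there is $\tau>0$ such that
$$a+te^l-sw\notin G_j\qquad(a\in J,\ \ l=1,2,3,\ \ s,t\in[0,\tau],\ \ (s,t)\ne(0,0)).$$

Suppose $i\ne0$, and let $a\in J$ and $0<t\le\tau$. The function $s\mapsto g_j(a+te^i-sw)$ is continuous and strictly decreasing on $[0,t]$. It is at least $g(a)+t$ at $s=0$. It is at most $g(a)$ at $s=t$, since $e^i\le w$. So there is a unique $s\in(0,t)$ such that
$$p(a,t)=a+te^i-sw\quad\text{satisfies}\quad g_j(p(a,t))=g(a)+t/2.$$
By uniqueness and compactness, $p$ is continuous. If $i=0$, put $p(a,t)=a-tw$ instead.

In both cases $p(a,t)\notin G_j$ and $p_l(a,t)<a_l$ for $l\ne i$. Moreover,
$$p(a,t)\to\bar a\quad\text{and}\quad g_j(p(a,t))\to g(\bar a)\qquad\text{as }(a,t)\to(\bar a,0).\tag{4.3}$$
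For $i=0$, the second limit follows from $g_j(p(a,t))\le g(a)$ and the lower semicontinuity of $g_j$.

Put $t_\nu=\tau/\nu$ and $P_\nu=p(J\times[t_{\nu+1},t_\nu])$. This set is compact and disjoint from $G_j$. Choose $\rho_\nu\downarrow0$ such that, whenever $a\in J$, $t\in[t_{\nu+1},t_\nu]$ and $\|x-p(a,t)\|\le\rho_\nu$,
$$x_l<a_l\ \text{ for }l\ne i,\qquad|g_j(x)-g_j(p(a,t))|<t_{\nu+1}/2.\tag{4.4}$$
Since $g\ge g_j$, such a point $x$ satisfies (4.2). Choose $k_1<k_2<\cdots$ so that the $k_\nu$-cells have diameter at most $\rho_\nu/2$, and define
$$W_\nu=G_{k_{\nu+1}}\cap(P_\nu+\rho_\nu B),\qquad W(J,i)=J\cup\bigcup_\nu W_\nu .$$

The compact sets $W_\nu$ approach $J$, so $W(J,i)$ is compact. By Lemma 4.4 iii), $g$ is continuous on the union of $J$ and finitely many $W_\nu$. Consider points of $W_\nu$, with $\nu\to\infty$, that converge to $\bar a\in J$. Along them $g_j\to g(\bar a)$ by (4.3) and (4.4), while $g-g_j\to0$ by Lemma 4.4 ii). Thus $W(J,i)$ is admissible.

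Fix $a\in J$, and let $v_\nu$ be a vertex of a $k_\nu$-cell containing $p(a,t_\nu)$. Apply (G), with $k=k_{\nu+1}$, to the union of the curve $p(a,[t_{\nu+1},t_\nu])$ and the segment $[p(a,t_\nu),v_\nu]$. We get a path in $G_{k_{\nu+1}}$ from $v_\nu$ to $v_{\nu+1}$ that stays within distance $\rho_\nu$ of this curve. These paths shrink to $a$. Their concatenation, completed by $a$ and reversed, is the required path. ■

**Proof of Theorem 4.3.** Put $\hat x=(x,-g(x))$ and $A=\{\hat x:x\in\Omega\}$. By Lemma 4.4 i), $A$ is an antichain. If $a\in\Omega$ and $t$ is a dyadic rational, then $a+t\mathbf 1\in\Omega$. So, by Lemma 4.4 iv), no point of $A$ is strictly minimal in $A$.

Fix countably many pieces covering $\Omega$. List the corresponding sets $W(J,i)$ together with the sets $G_k\cap kB$, and let $C_j$ be the union of the first $j$ sets in the list. The sets $A_j=\{\hat x:x\in C_j\}$ are compact and increase to $A$. Define
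$$S=\bigcup_{j\ge1}A_j\times[j,+\infty),\qquad f(y,s)=y.$$
The union is locally finite, so $S$ is closed. Since $f(S)=A$, the problem is B-well-posed and $\operatorname{StMin}=\emptyset$.

It remains to prove quasiconnectedness. Let $a,b\in\Omega$ be distinct, and put $c=a\vee b$, $\mu=\min\{g(a),g(b)\}$ and
$$O=\{x\in\mathbb R^3:x_l<c_l\text{ for all }l,\ g(x)>\mu\}.$$
The set $O$ is open, since $g$ is lower semicontinuous. Any $x,x'\in O$ are joined in $O$ by two segments through $x\vee x'$, since $g$ is increasing.

If $b_i>a_i$ for some $i$, a short initial part of the path of Lemma 4.5 with this $i$ lies in $O\cup\{a\}$. Otherwise $b\le a$, so that $c=a$ and $\mu<g(a)$. Then the same holds with $i=0$, because $g$ is continuous along the path. We enter $O$ from $b$ in the same way.

By (G), for large $k$ the two points reached are joined in $O\cap G_k\cap kB$. Altogether, $a$ and $b$ are joined in $C_j\cap(O\cup\{a,b\})$ for some $j$. Hence $\hat a$ and $\hat b$ are joined in $A_j$ by a path whose points are all $\le\hat a\vee\hat b$.

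To join $(\hat a,s)$ to $(\hat b,s')$ in $S$, raise the last coordinate to $\max\{j,s,s'\}$, follow this path, and lower the last coordinate to $s'$. Two points with the same image are joined by a vertical segment. ■

## 5 Strict efficiency with few objectives

We now show that the number of objectives in Example 4.2 and Theorem 4.3 cannot be lowered. The cone $K$ is again arbitrary.

**Theorem 5.1** *Let $(S,f)$ be B-well-posed.*

*i) If $m\le2$ and $S$ is arcwise connected, then $\operatorname{StMin}\ne\emptyset$.*

*ii) If $m\le3$ and $f$ is $K$-quasiconnected, then $\operatorname{StMin}$ is dense in $\operatorname{Min}$.*

**Proof.** For $m=1$ we have $N=\emptyset$. For $m=2$ the set $N$ is countable. Indeed, let $\xi,\xi'$ generate $K^+$. Two distinct points $y,y'\in N(\xi,c)$ would be incomparable, so we could assume $\langle\xi',y\rangle<\langle\xi',y'\rangle$. For small $\varepsilon$, the point $z$ in (3.1) would then strictly dominate $y'$. So each $N(\xi,c)$ has at most one point, and Lemma 3.3 applies.

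i) Suppose $\operatorname{Min}=N$. Then $\operatorname{Min}$ is countable, so $f$ is constant on every path in $\operatorname{Eff}$. If $\operatorname{Eff}=S$, then $\operatorname{Min}$ is a single point. Otherwise every efficient point is joined within the closed set $\operatorname{Eff}$ to a point of $D=\operatorname{Eff}\cap\operatorname{cl}(S\setminus\operatorname{Eff})$. Hence $\operatorname{Min}=f(D)$.

The closed set $D$ is compact. Indeed, given $x_\nu\in D$, choose $x_\nu'\in S\setminus\operatorname{Eff}$ with $\|x'_\nu-x_\nu\|+\|f(x'_\nu)-f(x_\nu)\|\to0$. The sequence $\{x'_\nu\}$ is B-minimizing, so it has a convergent subsequence. In both cases $\operatorname{Min}$ is compact, and Corollary 3.2 gives $N=\emptyset$, a contradiction.

ii) Let $y\in N$ and let $\delta>0$ be small. For every $\varepsilon>0$, quasiconnectedness and (2.1) give a path in $f(S)\cap(y+\varepsilon e-K)$ from $y$ to a point at distance more than $2\delta$ from $y$. For small $\varepsilon$, its points at distance at least $\delta$ from $y$ are minimal, by Lemma 3.1. Hence every neighborhood of $y$ contains an arc of $\operatorname{Min}$.

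It therefore suffices to show that $N$ contains no arc. This is clear for $m\le2$. For $m=3$, we show that an arc in $N$ would give a planar embedding of the complete bipartite graph $K_{3,3}$.

By Lemma 3.3 and Baire's theorem, some subarc $\Gamma$ lies in a single set $N(\xi,c)$. Take distinct points $y_1,y_2,y_3\in\Gamma$. Let $D_i\subseteq e^\perp$ be the closed disc with center $\pi y_i$ and radius $r$, and let $B_i=y_i+LrB$. By (2.2), a minimal point that projects into $D_i$ lies in $B_i$. Choose $r$ so small that the discs are disjoint, $\langle\xi,\cdot\rangle>c$ on each $B_i$, and $B_i\cap(y_l-K)=\emptyset$ for $l\ne i$.

Since $\Gamma$ is a compact antichain, there is $\varepsilon_0>0$ such that $B_i\cap(y_l+\varepsilon_0e-K)=\emptyset$ for $l\ne i$, and such that the closed set
$$E=\{z:\langle\xi,z\rangle\le c\}\cup\bigcup_{i=1}^3\{z:z\le y_i+\varepsilon_0e,\ \|z-y_i\|\ge r\}$$
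misses $\Gamma$. By Lemma 3.1, for all small $\varepsilon\le\varepsilon_0$,
$$f(S)\cap E\cap(\Gamma+\varepsilon e-K)\subseteq\operatorname{Min}.\tag{5.1}$$

Fix such an $\varepsilon$. Choose points $p_0,\dots,p_k\in\Gamma$, including the $y_i$, with $p_{j+1}\le p_j+\varepsilon e/2$. Choose $z_j\in f(S)$ with $z_j\le p_j+\varepsilon e/2$ and $\langle\xi,z_j\rangle<c$. By Lemma 2.3, $z_j$ and $z_{j+1}$ are joined by a path in $f(S)\cap(p_j+\varepsilon e-K)$ on which $\langle\xi,\cdot\rangle<c$. These paths lie in $\operatorname{Min}$ by (5.1), so their projections miss the three discs.

For each $i$, take $j$ with $p_j=y_i$ and follow a path in $f(S)\cap(y_i+\varepsilon e-K)$ from $z_j$ toward $y_i$. Stop when its projection first meets $D_i$. Up to that time the distance from $y_i$ is at least $r$, so the stopped path lies in $\operatorname{Min}$ by (5.1). Its projection therefore misses the other two discs.

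The union $T_\varepsilon$ of all these paths is a compact, arcwise connected subset of $(\operatorname{Min}\setminus\Gamma)\cap(\Gamma+\varepsilon e-K)$. Its projection meets each $D_i$ in exactly one point, which lies on the boundary.

By (2.3), three successively smaller values of $\varepsilon$ give three disjoint sets $T_\varepsilon$. Their projections are disjoint by (2.2). Add to each projection the three radii joining it to the centers of the discs. Each resulting set contains a simple triod with endpoints $\pi y_1,\pi y_2,\pi y_3$, and the three triods meet only at these endpoints. This is a planar embedding of $K_{3,3}$, which is impossible. ■

## 6 Strict efficiency in quasiconvex problems

We write $\dim$ for topological dimension and $H^*$ for Čech cohomology with integer coefficients. We use the continuity, homotopy, suspension and Mayer–Vietoris properties of $H^*$ on compact pairs [7]. We also use the following classical results on subsets of $\mathbb R^m$ (see [8, Section 1.5] and [9, Chapter VIII]).

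- (D1) A countable union of compact sets of dimension at most $k$ has dimension at most $k$.
- (D2) Let $\dim M\le k$ with $k\ge0$, and let $F\subseteq G$ with $F$ closed and $G$ open. Then there is an open set $V$ with $F\subseteq V\subseteq\operatorname{cl}V\subseteq G$ and $\dim(M\cap\partial V)\le k-1$.
- (D3) The dimension of a nonempty compact set $\Gamma$ is the largest $k$ such that $H^k(\Gamma,\Gamma_0)\ne0$ for some closed $\Gamma_0\subseteq\Gamma$.

Let $I=[0,1]$. Points of $\Gamma\times I\times I$ are written $(y,s,t)$.

**Lemma 6.1** *Let $\Gamma\subseteq\mathbb R^m$ be compact, with $\dim\Gamma=d\ge0$. There is $\eta>0$ with the following property. Let $O$ be a relatively open subset of $\Gamma\times I\times I$ that contains the face $\{t=0\}$ and whose closure misses the face $\{t=1\}$. Let $Z$ be its relative boundary. If $\Psi:Z\to\mathbb R^m$ is continuous and*
$$\|\Psi(y,s,t)-y\|\le\eta\ \text{ on }Z,\qquad\Psi(Z\cap\{s=0\})\cap\Psi(Z\cap\{s=1\})=\emptyset,$$
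*then $\dim\Psi(Z)\ge d+1$.*

**Proof.** By (D3) there is a nonzero class in some $H^d(\Gamma,\Gamma_0)$. By continuity, it extends to $(\Gamma+\eta B,\Gamma_0+\eta B)$ for some $\eta>0$. Consider the product pairs
$$(P,P_0)=(\Gamma,\Gamma_0)\times(I,\partial I),\qquad(P',P_0')=(\Gamma+\eta B,\Gamma_0+\eta B)\times(I,\partial I).$$
Suspension gives a class $\alpha'\in H^{d+1}(P',P_0')$ whose restriction $\alpha$ to $(P,P_0)$ is nonzero.

Let $p:P\times I\to P$ be the projection, and put $Z_0=Z\cap p^{-1}(P_0)$. We claim that $p^*\alpha$ has nonzero restriction to $(Z,Z_0)$. Suppose not, and apply Mayer–Vietoris to the closed sets $\operatorname{cl}O$ and $(P\times I)\setminus O$, whose intersection is $Z$. We obtain a class on $(P\times I,P_0\times I)$ that equals $p^*\alpha$ on the first set and $0$ on the second. Its restrictions to $\{t=0\}$ and $\{t=1\}$ are $\alpha$ and $0$, which contradicts homotopy invariance.

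Choose a continuous function $\lambda:\mathbb R^m\to I$ equal to $0$ on $\Psi(Z\cap\{s=0\})$ and to $1$ on $\Psi(Z\cap\{s=1\})$. Then $\Phi(z)=(z,\lambda(z))$ maps $(\Psi(Z),\Psi(Z_0))$ into $(P',P_0')$. The linear homotopy joins $\Phi\circ\Psi$ to $p$ through maps $(Z,Z_0)\to(P',P_0')$. Hence $\Psi^*\Phi^*\alpha'\ne0$. So $H^{d+1}(\Psi(Z),\Psi(Z_0))\ne0$, and (D3) applies. ■

**Theorem 6.2** *Let $f$ be $K$-quasiconvex and let $(S,f)$ be B-well-posed. For every open set $U\subseteq\mathbb R^m$ that meets $N$,*
$$\dim(N\cap U)\le\dim(\operatorname{Min}\cap U)-2.$$

**Proof.** Let $d=\dim(N\cap U)$. By Lemma 3.3 and (D1), there are $\xi$, $c$, $R$ and a compact set
$$\Gamma\subseteq N(\xi,c)\cap f(S\cap RB)\cap U\quad\text{with}\quad\dim\Gamma=d.$$
Take $\eta$ from Lemma 6.1, so small that $\Gamma+\eta B\subseteq U$ and $\langle\xi,\cdot\rangle>c$ on $\Gamma+\eta B$. Since $\Gamma$ is a compact antichain, there is $\delta\in(0,\eta/2)$ such that
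$$y\in\Gamma,\quad z\le y+\delta e,\quad\|z-y\|=\eta\quad\Longrightarrow\quad\operatorname{dist}(z,\Gamma)\ge2\delta.\tag{6.1}$$
Choose $\varepsilon_0\in(0,\delta]$ as in Lemma 3.1 ii) for $\Gamma$ and $\delta$. Since $S\cap RB$ is compact and the points of $\Gamma$ are minimal, we may also require that
$$y\in\Gamma,\quad x\in S\cap RB,\quad f(x)\le y+\varepsilon_0e\quad\Longrightarrow\quad\|f(x)-y\|<\delta.\tag{6.2}$$

For every $\varepsilon>0$ there are continuous maps $a_\varepsilon,b_\varepsilon:\Gamma\to S$ such that
$$f(a_\varepsilon(y)),\,f(b_\varepsilon(y))\le y+\varepsilon e,\qquad\|a_\varepsilon(y)\|\le R,\qquad\langle\xi,f(b_\varepsilon(y))\rangle<c.$$
This follows by the usual selection argument. For each $y$ there are points satisfying these conditions with $\varepsilon/2$, and they satisfy them with $\varepsilon$ on a neighborhood of $y$. For fixed $y$ the conditions define convex sets, by quasiconvexity and Lemma 2.3. A partition of unity then gives the maps.

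Put $x_\varepsilon(y,t)=(1-t)a_\varepsilon(y)+tb_\varepsilon(y)$. The set
$$C=\{z\in f(x_{\varepsilon_0}(\Gamma\times I)):\operatorname{dist}(z,\Gamma)\ge\delta\}$$
is compact. By (2.3), it misses $\Gamma+\varepsilon_1e-K$ for some $\varepsilon_1\in(0,\varepsilon_0]$. Define
$$\Psi(y,s,t)=f\big((1-s)\,x_{\varepsilon_0}(y,t)+s\,x_{\varepsilon_1}(y,t)\big).$$
By quasiconvexity, $\Psi(y,s,t)\le y+\varepsilon_0e$ and $\Psi(y,1,t)\le y+\varepsilon_1e$. By (6.2), $\|\Psi(y,s,0)-y\|<\delta$. By Lemma 2.3, $\langle\xi,\Psi(y,s,1)\rangle<c$, so $\|\Psi(y,s,1)-y\|>\eta$.

Suppose that $\dim(\operatorname{Min}\cap U)\le d+1$. By (D2) there is an open set $V$ with
$$\Gamma+\delta B\subseteq V\subseteq\operatorname{cl}V\subseteq\{z:\operatorname{dist}(z,\Gamma)<2\delta\},\qquad\dim(\operatorname{Min}\cap U\cap\partial V)\le d.$$
The set
$$O=\{(y,s,t):\|\Psi(y,s,t)-y\|<\eta,\ \Psi(y,s,t)\in V\}$$
is relatively open and contains $\{t=0\}$, and its closure misses $\{t=1\}$.

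On its boundary $Z$ we have $\|\Psi-y\|\le\eta$ and $\Psi\in\operatorname{cl}V$. By (6.1) the inequality is strict. Since $Z$ misses $O$, it follows that $\Psi\in\partial V$ on $Z$. Hence $\delta<\operatorname{dist}(\Psi,\Gamma)<2\delta$ on $Z$, and Lemma 3.1 gives
$$\Psi(Z)\subseteq\operatorname{Min}\cap U\cap\partial V.$$
Thus $\dim\Psi(Z)\le d$.

On the other hand, $\Psi(Z\cap\{s=0\})\subseteq C$ and $\Psi(Z\cap\{s=1\})\subseteq\Gamma+\varepsilon_1e-K$. These sets are disjoint, so Lemma 6.1 gives $\dim\Psi(Z)\ge d+1$, a contradiction. ■

**Corollary 6.3** *Under the assumptions of Theorem 6.2, $\operatorname{StMin}$ is dense in $\operatorname{Min}$. Moreover, $N=\emptyset$ if $m\le2$, and $\dim N\le m-3$ if $m\ge3$.*

**Proof.** By Theorem 6.2, $N$ contains no nonempty relatively open subset of $\operatorname{Min}$. The other claims follow because $\dim\operatorname{Min}\le m-1$, by (2.2). ■

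The next example shows that the estimate is attained for every $m\ge3$. It also shows that Theorem 4.1 of [10] fails for convex problems.

**Example 6.4** Let $K=\mathbb R^m_+$ and $d=m-3\ge0$. Put
$$S=\{(u,v,w,t)\in\mathbb R^3\times\mathbb R^d:0\le u\le1/2,\ v\ge0,\ w\ge0,\ u^2\le vw\},$$
$$f(u,v,w,t)=\Big(t,\ v-\sum_it_i,\ -u,\ -\sqrt{v(1-u)}\Big).$$
The set $S$ is closed and convex, and all components of $f$ are convex.

Suppose $f(u',v',w',t')\le f(u,v,w,t)$. Then
$$t'\le t,\qquad v'\le v,\qquad u'\ge u,\qquad v'(1-u')\ge v(1-u).$$
If $v>0$, this forces $v'=v$ and $u'=u$. If $v=0$, then $v'=0$, and $u=u'=0$ by the definition of $S$. In both cases $t'=t$ follows. So $f(S)$ is an antichain and the problem is B-well-posed.

For every $t\in\mathbb R^d$,
$$f(1/2,1/\nu,\nu,t)\to f(0,0,0,t)-(0,\dots,0,1/2,0).$$
Hence $N$ contains the $d$-dimensional subspace $\{f(0,0,0,t):t\in\mathbb R^d\}$. By Theorem 6.2 and (2.2), $\dim N=m-3$ and $\dim\operatorname{Min}=m-1$.

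We close by collecting the results on the Pareto order.

**Theorem 6.5** *Let $K=\mathbb R^m_+$. In each of the following classes, a finite dimensional B-well-posed problem with closed feasible set, continuous objective and no strictly minimal point exists exactly for the indicated values of $m$.*

| Class of problems | Number of objectives |
|---|---|
| no further assumption | $m\ge2$ |
| $S$ arcwise connected | $m\ge3$ |
| $f$ $K$-quasiconnected | $m\ge4$ |
| $f$ $K$-quasiconvex | none |

**Proof.** Existence follows from Examples 4.1 and 4.2 and Theorem 4.3, after adding constant objectives if necessary. Nonexistence is trivial for $m=1$. In the other cases it follows from Theorem 5.1 and Corollary 6.3. ■
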